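# AN OPTIMAL COMPUTABLE CONDITION FOR EXACT RECOVERY VIA ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal matching pursuit (OMP) recovers every $k$-sparse signal without a wrong selection exactly when Tropp's constant $M_k$, a maximum over all supports, is less than 1. Known computable tests of this property can reject matrices on which OMP never fails. We give a test by linear programming that is sufficient and, up to a constant factor in the sparsity, necessary for recovery with any fixed margin. For an arbitrary real matrix, its value $\nu_k$ satisfies $M_k\le\nu_k$ if $\nu_k<1$, and $\nu_k\le(1+4k/K)M_K$ if $K$ is even and $M_K<1$. Thus $M_K\le1-\gamma$ yields a polynomial-time certificate for every $k\le\gamma K/4$. Under the Small-Set Expansion Hypothesis, no polynomial-time test improves on this by more than an absolute constant. We also describe the normalized matrices with $M_K\le 1-\gamma$: their Gram matrices lie entrywise within $O(1/(\gamma K))$ of inverses of diagonally dominant matrices.

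*Mathematics subject classification:* 94A12, 90C05, 68Q17, 15A29.

*Key words:* Compressed sensing, Orthogonal matching pursuit (OMP), Exact recovery condition, Linear programming, Hardness of approximation.

## 1. Introduction

In compressed sensing one observes

$$y=\Phi\beta+\epsilon, \tag{1.1}$$

where $\Phi=(\phi_1,\dots,\phi_n)\in\mathbb R^{m\times n}$ is known, $\epsilon$ is noise, and the unknown signal $\beta$ is $k$-sparse, that is, $|\operatorname{supp}(\beta)|\le k$. We assume that $n\ge2$ and that no column is zero. We call $\Phi$ *normalized* if all columns have unit length, and assume this only where stated.

Say that OMP *succeeds at order $k$* if, for $\epsilon=0$, it recovers every $k$-sparse $\beta$ by selecting only indices of $\operatorname{supp}(\beta)$, however ties are broken. Success is governed by the following quantity.

**Definition 1.1.** (Exact recovery constant [15]) *If the columns indexed by $S$ are independent and $j\notin S$, let $M(S,j)=\|(\Phi_S^T\Phi_S)^{-1}\Phi_S^T\phi_j\|_1$. Put*

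$$M_k=M_k(\Phi)=\max_{|S|\le k,\ j\notin S}M(S,j),$$

*with $M_0=0$, and with $M_k=\infty$ if some set of at most $k$ columns is dependent.*

Tropp [15] showed that success at order $k$ is equivalent to $M_k<1$. The *margin* $1-M_k$ controls the tolerance to noise [3]. The same constant appears in the uniform irrepresentable condition for the Lasso [16]. Since its definition involves all supports, one looks for conditions that can be checked on a given matrix.

In terms of the mutual coherence $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ of a normalized matrix, $\mu<1/(2k-1)$ is sufficient, as is a refinement by cumulative coherence [15]. In terms of the restricted isometry constant, Mo [11] obtained the condition $\delta_{k+1}<1/\sqrt{k+1}$, and Wen et al. [17] extended it to noisy data. This constant is hard to compute [1, 14] and, under the Small-Set Expansion Hypothesis (SSEH), hard to approximate [12]. Liao, Xie, Yang and Wang [9] used the restricted orthogonality constant $\theta_{1,k}$ to prove that each of

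$$\delta_k+\sqrt k\,\theta_{1,k}<1,\qquad \sqrt k\,\theta_{1,k}+\sqrt{k-1}\,\theta_{1,k-1}<1 \tag{1.2}$$

is sufficient for a normalized matrix, and that the second can be checked in polynomial time.

These conditions are sharp in that their constants cannot be raised, but they are far from necessary. All of them can fail at $k=2$ for a matrix with $M_k\le4/5$ for every $k$ (Remark 4.1). There is also a large gap for $\ell_1$-minimization, where the linear programs of Juditsky and Nemirovski [7] certify only $k=O(\sqrt m)$ when $n\ge32m$. This leaves the question behind (1.2): how much of the actual performance of OMP can a computable condition certify? We answer it with the following constant.

**Definition 1.2.** *Let $\mathcal B_j$ consist of the vectors $e_u$ and $e_u\pm e_v$, where $u<v$ and $u,v\ne j$. Put*

$$\|r\|_{(j)}=\max_{b\in\mathcal B_j}\frac{\|b\|_1\,|\langle\Phi b,r\rangle|}{\|\Phi b\|_2^2},\qquad 
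\nu_k=\max_j\ \min_{x:\,x(j)=0}\Big\{\|x\|_1+k\|\phi_j-\Phi x\|_{(j)}\Big\}. \tag{1.3}$$

*If two columns agree up to sign, put $\nu_k=\infty$.*

We prove that, for every matrix and every even $K\ge2$,

$$\nu_k<1\ \Longrightarrow\ M_k\le\nu_k,\qquad\qquad M_K<1\ \Longrightarrow\ \nu_k\le\Big(1+\frac{4k}K\Big)M_K .$$

No assumption on coherence or conditioning is needed. Consequently, for even $C$, the cases

$$M_{Ck}\le1-\gamma\qquad\text{and}\qquad M_k\ge1$$

can be distinguished in polynomial time if $\gamma\ge4/C$. We show that, under SSEH, distinguishing them is NP-hard if $\gamma\le1/(4C)$. The loss in sparsity needed for a computable certificate is therefore of order exactly $1/\gamma$. For normalized matrices we prove a lower bound of order $\gamma^{-1/2}$; the exact exponent for that subclass remains open. Finally, we show that a normalized matrix with a margin is an incoherent perturbation, at the level of Gram matrices, of one on which OMP succeeds at every order.

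Several of our tools come from other settings. Diagonally dominant inverse Gram matrices occur in work on Lasso paths [4], and Kelner et al. [8] used electrical networks to analyze greedy regression in Gaussian graphical models. Lemma 2.2 is a form of Foster's identity [5], and our leave-one-out counts follow the idea of the sampling lemma of [6]. The determinant maximization in Section 4.3 comes from [2]. SSEH was applied to restricted isometry in [12].

Section 2 collects the lemmas, Section 3 recalls OMP, and Section 4 contains the main results.

## 2. Notations and Preliminaries

Let $\Phi_S$ be the submatrix with columns in $S$. If these are independent, write

$$Q_S=(\Phi_S^T\Phi_S)^{-1},\qquad \Phi_S^+=Q_S\Phi_S^T,\qquad P_S=\Phi_S\Phi_S^+ .$$

Vectors and matrices indexed by $S$ are padded with zeros when necessary. We write $e_u$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $\|\cdot\|_{1,1}$ for the induced $\ell_1$ norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry. For a matrix $W$ and sets $A,B$, let $W(A,B)=\sum_{u\in A,v\in B}W(u,v)$.

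If $T=S\cup\{u\}$ with $u\notin S$, block inversion gives

$$Q_T=Q_S+\frac{zz^T}{d},\qquad z=e_u-\Phi_S^+\phi_u,\quad d=\|(I-P_S)\phi_u\|_2^2. \tag{2.1}$$

In particular,

$$\sum_{v\in S}|Q_T(u,v)|=M(S,u)\,Q_T(u,u). \tag{2.2}$$

**Lemma 2.1.** *Let $M_k<1$ and $|T|\le k+1$. Then $\Phi_T$ has independent columns and $Q_T$ is strictly diagonally dominant. If $\Phi$ is normalized, then $\|Q_T\|_{1,1}\le1/(1-M_k)$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, a nonzero null vector $x$ supported in $T$ would have $k+1$ nonzero entries. Choosing $u\in T$ with $|x(u)|$ smallest would give $M(T\setminus\{u\},u)\ge1$. So the columns are independent, and dominance follows from (2.2).

If $\Phi$ is normalized, then $\mu=M_1\le M_k$. In (2.1) we thus have $d=1-\langle\Phi_S^+\phi_u,\Phi_S^T\phi_u\rangle\ge1-M_k^2$. Each absolute row sum of $Q_T$ is at most $(1+M_k)/(1-M_k^2)$. $\square$

The next lemma explains why (1.3) needs only single columns and pairs.

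**Lemma 2.2.** *If $Q_S$ is diagonally dominant and $j\notin S$, then $\|\Phi_S^+r\|_1\le|S|\,\|r\|_{(j)}$ for all $r$.*

*Proof.* Write $Q_S=\sum_bc_bbb^T$, summed over those $b\in\mathcal B_j$ that are supported in $S$, as follows. The vector $e_u+\operatorname{sgn}(Q_S(u,v))e_v$ receives weight $|Q_S(u,v)|$ when this is nonzero. The vector $e_u$ receives weight $Q_S(u,u)-\sum_{v\ne u}|Q_S(u,v)|$. All weights are nonnegative, and

$$\sum_bc_b\|\Phi b\|_2^2=\operatorname{tr}(Q_S\Phi_S^T\Phi_S)=|S|.$$

Since $\Phi_S^+r=\sum_bc_b\langle\Phi b,r\rangle b$, the triangle inequality finishes the proof. $\square$

**Proposition 2.1.** *For rational $\Phi$, the number $\nu_k$ is computable in polynomial time.*

*Proof.* Each of the $n$ minima in (1.3) is a linear program with $O(n)$ variables and $O(n^2)$ constraints. Its coefficients are fixed rational expressions in the entries of $\Phi^T\Phi$. $\square$

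The remaining lemmas serve the hardness results.

**Lemma 2.3.** *Let $L$ be a rational $n\times n$ lower triangular matrix with unit diagonal and entries in $[-1,1]$, and let $\xi\in(0,1)$ be rational. One can construct in polynomial time a nonsingular rational $\Phi$ such that $|M(S,j)-\|p\|_1|\le\xi$ for all $S$ and $j\notin S$, where $p$ solves*

$$\sum_{v\in S}p(v)L(v,u)=L(j,u)\qquad(u\in S). \tag{2.3}$$

*Proof.* Let $R=\lceil2n^22^n/\xi\rceil$ and $\phi_u=\sum_{w\le u}L(u,w)R^we_w$. For all $u,v$,

$$|R^{-2u}\langle\phi_v,\phi_u\rangle-L(v,u)|\le nR^{-2}.$$

Divide the $u$th normal equation for $\Phi_S^+\phi_j$ by $R^{2u}$. The result is (2.3), with matrix and right side perturbed by at most $n^2R^{-2}$ in $\|\cdot\|_{1,1}$ and $\|\cdot\|_1$. The unperturbed inverse has norm at most $2^n$, and $\|p\|_1\le n2^n$. Hence the solution changes by at most $2^{n+1}n^2R^{-2}(1+n2^n)\le\xi$. $\square$

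**Lemma 2.4.** *Let $W$ be a nonnegative matrix indexed by $V$, let $2\le h\le|V|$, and suppose that $W(A,A)\le w$ whenever $|A|=h$. For every integer $\ell\ge1$ and all $x,x'\in[0,1]^V$ with $\|x\|_1,\|x'\|_1\le\ell h$, we have $x^TWx'\le9\ell^2w$.*

*Proof.* By bilinearity we may take $x,x'$ to be indicators of sets of size at most $\ell h$. Split each set into at most $3\ell$ parts of size at most $\lfloor h/2\rfloor$. Any two parts lie in a common $h$-set, so each pair contributes at most $w$. $\square$

We use SSEH as formulated by Raghavendra and Steurer [13]. It asserts that for every $\xi>0$ there is $\delta>0$ for which the following problem is NP-hard. Given a regular graph on $V$ with normalized adjacency matrix $W$, and $h=\delta|V|$, decide whether some $h$-set satisfies $W(A,A)\ge(1-\xi)h$ or all $h$-sets satisfy $W(A,A)\le\xi h$.

**Lemma 2.5.** *Assume SSEH, and fix an integer $\ell\ge1$ and a rational $\xi\in(0,1)$. Given a rational symmetric stochastic matrix $W$ on $V$ with entries at most $\xi$, and an integer $h$ with $h\le|V|\le\xi h^2$, it is NP-hard to distinguish between:*

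(Y) *$W(A,A)\ge(1-\xi)h$ for some set $A$ of size $h$;*

(N) *$W(A,B)\le\xi h$ whenever $|A|,|B|\le\ell h$.*

*Proof.* Take an instance $(V_0,W_0,h_0)$ of SSEH with parameter $\xi/(9\ell^2)$, where we may assume $h_0\ge2$. Replace each vertex by $R=\lceil|V_0|/\xi\rceil$ copies, and put $W=W_0\otimes(\mathbf 1\mathbf 1^T/R)$ and $h=Rh_0$. The size conditions hold, and the first case gives (Y). In the second case, $W(A,B)=Rx^TW_0x'$, where $x,x'$ record the fractions of copies lying in $A,B$. Lemma 2.4 gives (N). $\square$

Note that these instances have $h\ge1/\xi$.

## 3. The OMP Algorithm

We use the standard form of the algorithm [9, 15].

**OMP algorithm.**

*Step 1.* Given $\Phi$, $y$ and a stopping rule, set $\Lambda=\emptyset$ and $r=y$.

*Step 2.* If $r$ meets the stopping rule, return $\Lambda$ and $\Phi_\Lambda^+y$.

*Step 3.* Add to $\Lambda$ an index $u$ maximizing $|\langle\phi_u,r\rangle|$.

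*Step 4.* Set $r=(I-P_\Lambda)y$ and go to Step 2.

Without noise, the stopping rule is $r=0$. Suppose that $M_k<\infty$, $|S|\le k$ and $z$ lies in the span of $\Phi_S$. Then $\langle\phi_j,z\rangle=\langle\Phi_S^+\phi_j,\Phi_S^Tz\rangle$, so

$$\|\Phi_{S^c}^Tz\|_\infty\le M_k\|\Phi_S^Tz\|_\infty. \tag{3.1}$$

Thus $M_k<1$ implies success. Conversely, if $M(S,j)\ge1$, choose $z$ so that $\Phi_S^Tz$ is the sign vector of $\Phi_S^+\phi_j$. On input $z$, an index outside $S$ is an admissible first choice. If $M_k=\infty$, two $k$-sparse signals have the same measurements. This is Tropp's characterization.

## 4. Certifying the Recovery of Sparse Signals with OMP

We first compare $\nu_k$ with $M_k$, and then show that the comparison is optimal among computable conditions. The last two subsections treat the structure of the matrices and noisy measurements.

### 4.1. A computable condition

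#### 4.1.1. Sufficiency

**Theorem 4.1.** *If $\nu_k<1$, then $M_k\le\nu_k$. In particular, OMP succeeds at order $k$.*

*Proof.* We show by induction that $M_s\le\nu_k$ for $0\le s\le k$. Suppose that $M_{s-1}<1$. By Lemma 2.1, $M_s$ is finite and $Q_S$ is diagonally dominant whenever $|S|\le s$.

Fix such an $S$ and $j\notin S$. Let $x$ attain the minimum for $j$ in (1.3), and put $r=\phi_j-\Phi x$. Then

$$\Phi_S^+\phi_j=\sum_ux(u)\Phi_S^+\phi_u+\Phi_S^+r.$$

The norm $\|\Phi_S^+\phi_u\|_1$ equals 1 for $u\in S$ and is at most $M_s$ otherwise. Lemma 2.2 gives

$$M(S,j)\le\|x\|_1\max\{1,M_s\}+k\|r\|_{(j)}\le\nu_k\max\{1,M_s\}.$$

Hence $M_s\le\nu_k\max\{1,M_s\}$. As $M_s$ is finite and $\nu_k<1$, this forces $M_s\le\nu_k$. $\square$

**Remark 4.1.** Let $n\ge3$ and $\langle\phi_u,\phi_v\rangle=2^{-|u-v|}$. Then $\mu=\delta_2=1/2$, $\theta_{1,2}=1/\sqrt2$, $\delta_3\ge5/6$, and the cumulative coherence of order 2 equals 1. So all the earlier OMP conditions quoted in Section 1 fail at $k=2$. However, the inverse Gram matrix is tridiagonal, and projecting a column onto the others gives coefficients of $\ell_1$ norm at most $4/5$. Therefore $\nu_k\le4/5$ for every $k$. For an underdetermined example, take the tensor product with a sufficiently wide normalized matrix of coherence $\mu'\le1/2$. The same coefficients give $\nu_k\le4/5+4k\mu'$.

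#### 4.1.2. Necessity

**Theorem 4.2.** *Let $K\ge2$ and $M_K<1$. Then, for every $k\ge1$,*

$$\nu_k\le\Big(1+\frac{2k}{\lfloor K/2\rfloor}\Big)M_K .$$

We have to find one vector $x$ whose residual is small against every $b\in\mathcal B_j$. By duality it is enough to handle a random $b$. We do so by projecting $\phi_j$ onto the columns used by independent copies of $b$.

*Proof.* Fix $j$ and let $N=\lfloor K/2\rfloor$. For $b\in\mathcal B_j$, put $\psi_b=\|b\|_1\Phi b/\|\Phi b\|_2^2$.

**Part 1.** Take any $b_1,\dots,b_N\in\mathcal B_j$. Let $T$ be the union of their supports, and let $T_i$ be the corresponding union with $b_i$ omitted. Put $r_i=(I-P_{T_i})\phi_j$. We claim that

$$\sum_{i=1}^N|\langle\psi_{b_i},r_i\rangle|\le2M_K. \tag{4.1}$$

We have $|T|\le K$ and $j\notin T$, so $p=\Phi_T^+\phi_j$ satisfies $\|p\|_1\le M_K$. The sets $U_i=T\setminus T_i\subseteq\operatorname{supp}(b_i)$ are pairwise disjoint.

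Fix $i$, and write $\tilde\phi_u=(I-P_{T_i})\phi_u$ and

$$z=(I-P_{T_i})\Phi b_i=\sum_{u\in U_i}b_i(u)\tilde\phi_u .$$

Since $r_i=\sum_{u\in U_i}p(u)\tilde\phi_u+(I-P_T)\phi_j$, we get

$$\langle\Phi b_i,r_i\rangle=\sum_{u\in U_i}p(u)\langle z,\tilde\phi_u\rangle. \tag{4.2}$$

The numbers $b_i(u)\langle z,\tilde\phi_u\rangle$, $u\in U_i$, sum to $\|z\|_2^2\le\|\Phi b_i\|_2^2$. They are also nonnegative. This is clear if $|U_i|\le1$. If $U_i=\{u,v\}$, then $\langle\tilde\phi_v,\tilde\phi_u\rangle/\|\tilde\phi_u\|_2^2$ is the $u$th coordinate of $\Phi_{T_i\cup\{u\}}^+\phi_v$. Its modulus is at most $M_K<1$, so

$$b_i(u)\langle z,\tilde\phi_u\rangle\ge\|\tilde\phi_u\|_2^2-|\langle\tilde\phi_v,\tilde\phi_u\rangle|\ge0.$$

It follows that $|\langle z,\tilde\phi_u\rangle|\le\|\Phi b_i\|_2^2$ for $u\in U_i$. By (4.2),

$$|\langle\psi_{b_i},r_i\rangle|\le2\sum_{u\in U_i}|p(u)|.$$

Summing over the disjoint sets $U_i$ proves (4.1).

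**Part 2.** Let $\pi$ be a probability distribution on $\mathcal B_j$, and draw $b_1,\dots,b_N$ independently from $\pi$. The $N$ terms in (4.1) have the same expectation, and $b_N$ is independent of $r_N$. Hence

$$\mathbb E\sum_b\pi(b)|\langle\psi_b,r_N\rangle|\le2M_K/N .$$

Here $r_N=\phi_j-\Phi x$, where $x=\Phi_{T_N}^+\phi_j$ belongs to the compact convex set

$$\mathcal X=\{x:\ x(j)=0,\ \|x\|_1\le M_K\}.$$

The function $\sum_b\pi(b)|\langle\psi_b,\phi_j-\Phi x\rangle|$ is convex in $x$ and linear in $\pi$. The minimax theorem gives

$$\min_{x\in\mathcal X}\|\phi_j-\Phi x\|_{(j)}=\max_\pi\min_{x\in\mathcal X}\sum_b\pi(b)|\langle\psi_b,\phi_j-\Phi x\rangle|\le\frac{2M_K}N .$$

Substituting a minimizer into (1.3) completes the proof. $\square$

Theorems 4.1 and 4.2 have the following immediate consequences.

**Corollary 4.1.** *Let $K$ be even and $M_K\le1-\gamma$, where $0<\gamma<1$. Then $\nu_k<1$ for all $k\le\gamma K/4$, and $\nu_k\le1-\gamma/2$ for all $k\le\gamma K/8$.*

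**Corollary 4.2.** *For every matrix and every even $k\ge2$,*

$$\min\{M_k,1\}\le\min\{\nu_k,1\}\le5\min\{M_k,1\}.$$

### 4.2. Sharpness among all computable conditions

Throughout this subsection, input matrices are rational.

#### 4.2.1. General columns

**Theorem 4.3.** *Assume SSEH, and fix an integer $C\ge1$. Given $\Phi$ and $k$, it is NP-hard to distinguish between*

$$M_{Ck}\le1-\frac1{4C}\qquad\text{and}\qquad M_k>1 .$$

We first describe the construction. Let $W$ be a nonnegative matrix on $V$ with row sums at most 1. Let $0<t<1$, let $K$ be a positive integer, and put $q=t/K$. Use the indices $0$, a copy $V'$ of $V$, a second copy $V''$, and $*$, in this order. Define a unit lower triangular matrix by

$$L(v',0)=t,\quad L(u'',v')=tW(u,v),\quad L(u'',0)=t^2,\quad L(*,u'')=q,\quad L(*,0)=t^3,$$

with all other off-diagonal entries zero.

Let $|S|\le K$, $A=\{u:u''\in S\}$ and $B=\{v:v'\in S\}$. We solve (2.3) by back substitution. Coordinates later than $j$ vanish. The formulas below are for $0\in S$; otherwise the coordinate $p(0)$ is simply omitted.

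* If $j=0$, then $p=0$. If $j\in V'$, the only nonzero coordinate is $p(0)=t$.
* If $j=u''$, then $p(v')=tW(u,v)$ for $v\in B$, and $p(0)=t^2(1-W(u,B))$. Hence $\|p\|_1\le t$.
* If $j=*$, then $p(u'')=q$ for $u\in A$, $p(v')=-tqW(A,v)$ for $v\in B$, and $p(0)=t^3-t^2q|A|+t^2qW(A,B)\ge0$.

In the last case $\|p\|_1\le F(A,B)$, with equality if $0\in S$, where

$$F(A,B)=t^3+(1-t^2)q|A|+(t+t^2)qW(A,B)\le t+\frac{2W(A,B)}K. \tag{4.3}$$

*Proof of Theorem 4.3.* Let $\gamma=1/(4C)$. At $t=1-\gamma$,

$$t^3+\frac{t(1+t)}{2C}=1+\gamma-3\gamma^2+\gamma^3>1 .$$

Fix a rational $t\in(0,1-\gamma)$ for which the left side still exceeds 1. Take an instance from Lemma 2.5 with $\ell=3C$ and small $\xi$. Put $k=2h+1$ and $K=Ck\le\ell h$. Construct $L$ as above, and obtain $\Phi$ from Lemma 2.3 with error $\xi$.

In case (N), (4.3) gives $M_K\le t+2\xi$. In case (Y), take $B=A$ and $0\in S$, so that $|S|=k$. Since $h/K\ge(1-\xi)/(2C)$,

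$$M_k\ge t^3+(1-\xi)^2\,\frac{t(1+t)}{2C}-\xi .$$

For $\xi$ small enough in terms of $C$ and $t$, the first bound is below $1-\gamma$ and the second is above 1. $\square$

Without a margin, the loss is much larger than any constant. Let $k^*(\Phi)$ be the largest $k\le n$ with $M_k<1$. The Almost-Exponential Time Hypothesis (Almost-ETH) states that 3SAT on $N$ variables has no $O(2^{N^{1-c}})$-time algorithm for any $c>0$. Under it, Manurangsi [10, Theorem 1] proved the following for every $\zeta\in(0,1)$. No polynomial-time algorithm, given an $N$-vertex graph and $h$, distinguishes graphs with an $h$-clique from graphs whose $h$-vertex subgraphs all have density at most $2^{-(\log_2N)^{1-\zeta}}$.

**Theorem 4.4.** *Assume Almost-ETH. For every $\zeta\in(0,1)$, no polynomial-time algorithm approximates $k^*(\Phi)$ within a factor $2^{(\log_2n)^{1-\zeta}}$.*

*Proof.* Apply the quoted result with $\zeta/2$, and call its density bound $\rho$. We may assume that $h\ge2$ and that $N$ is large. Let $W$ be the adjacency matrix divided by $N$, and set

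$$w=\frac{h(h-1)}N,\quad C=\Big\lfloor\frac1{50\sqrt\rho}\Big\rfloor,\quad k=2h+1,\quad K=Ck,\quad t=1-\frac w{12K}.$$

Use the construction above, with error $w/(100K)$ in Lemma 2.3.

If $A$ is an $h$-clique, then $F(A,A)\ge1-3(1-t)+w/K$, so $M_k>1$. In the other case, Lemma 2.4 with $\ell=3C$ and (4.3) give

$$M_K\le1-\frac wK\Big(\frac1{12}-162C^2\rho-\frac1{100}\Big)<1 .$$

Append $K$ columns orthogonal to each other and to the rest. This preserves both conclusions and ensures $K\le n\le N^3$. The two cases now have $k^*<k$ and $k^*\ge Ck$. For large $N$, $C$ exceeds the stated factor. $\square$

#### 4.2.2. Normalized columns

The preceding construction uses columns of very different lengths. A loss polynomial in the inverse margin persists when all lengths are equal.

**Theorem 4.5.** *Assume SSEH, and fix an integer $C\ge1$. Given a normalized $\Phi$ and $k$, it is NP-hard to distinguish between $M_{Ck}\le1-(200C)^{-2}$ and $M_k>1$.*

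*Proof.* Take an instance from Lemma 2.5 with $\ell=3C$ and small $\xi$. Put

$$k=3h,\quad K=Ck,\quad\gamma=\frac1{20000C^2},\quad t=1-\gamma,\quad\sigma=\frac1{8\gamma K},\quad w=\frac1{128K}.$$

Constants in $O(\cdot)$ depend only on $C$, so $\sigma$ and $w$ are $O(\xi)$. Inequalities between vectors or matrices are entrywise.

**Part 1. The base matrix.** On $\mathcal I=V\times\{0,1,2\}$, define

$$H=\frac12\begin{pmatrix}0&W&W\\W&0&0\\W&0&0\end{pmatrix},\qquad \Gamma=(I-tH)^{-1}=\sum_{i\ge0}t^iH^i .$$

Since $H\mathbf 1\le\mathbf 1$ and $H^2\mathbf 1=\frac12\mathbf 1$, we have $\Gamma\mathbf 1\le4\cdot\mathbf 1$. The entries of $\Gamma-I=t\Gamma H$ are at most $2\xi$, and the eigenvalues of $\Gamma$ are at least $1/2$.

Let $c=t(\mathbf 1-H\mathbf 1)$, which is $0$ on layer 0 and $t/2$ elsewhere. The vector $f=\Gamma c=\mathbf 1-\gamma\Gamma\mathbf 1$ has entries in $[1-4\gamma,1]$.

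For $S\subseteq\mathcal I$ and $U=\mathcal I\setminus S$, the Schur complement formula shows that $I-\Gamma_{SS}^{-1}\ge0$. It also shows that, for every vector $z$,

$$\hat z:=\Gamma_{SS}^{-1}(\Gamma z)_S=z_S+tH_{SU}(I-tH_{UU})^{-1}z_U .$$

We have $I\le(I-tH_{UU})^{-1}\le\Gamma_{UU}$. Hence $z_S\le\hat z\le(\Gamma z)_S$ for $z\ge0$. In particular, the entries of $\hat{\mathbf 1}$ lie in $[1,4]$, and $c_S\le\hat c\le\mathbf 1$. For $u\in S$ in layer 0, we also get

$$\tfrac{t^2}2H(u,U)\le\hat c(u)\le H(u,U). \tag{4.4}$$

Put $G=\Gamma+\sigma ff^T$. By the Sherman–Morrison formula,

$$G_{SS}^{-1}=\Gamma_{SS}^{-1}-\frac{\hat c\hat c^T}Z,\qquad Z=8\gamma K+f_S^T\hat c .$$

For $|S|\le K+1$, the bounds on $f$ and $\hat c$ give

$$\mathbf 1^T\hat c\le Z\le\mathbf 1^T\hat c+8\gamma K. \tag{4.5}$$

Since $\Gamma_{SS}^{-1}\mathbf 1=\hat c+\gamma\hat{\mathbf 1}$, every row sum of $G_{SS}^{-1}$ is at least $\gamma$. Moreover $I-G_{SS}^{-1}\ge0$. Therefore $\|G_{SS}^{-1}\|_{1,1}\le2$, and by (2.2) a matrix with Gram matrix $G$ has $M_K\le t$.

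**Part 2. One more column.** Add an index $*$ whose inner products with the others form the vector $g=t\sigma f-w\Gamma\mathbf 1$. For $S\subseteq\mathcal I$ with $|S|\le K$, its coefficient vector is

$$p=G_{SS}^{-1}g_S=\frac aZ\,\hat c-w\hat{\mathbf 1},\qquad a=t+wf_S^T\hat{\mathbf 1}\in[\tfrac12,2].$$

By (4.5), $\|p\|_1\le3$ and

$$\mathbf 1^Tp=t-a\Big(1-\frac{\mathbf 1^T\hat c}Z\Big)-w(\mathbf 1-f_S)^T\hat{\mathbf 1}\ \in\ \Big[t-\frac{16\gamma K}Z-\gamma,\ t\Big]. \tag{4.6}$$

Let $S_0$ be the part of $S$ in layer 0. As $Z\le2K$, we have $p(u)\ge0$ whenever $\hat c(u)\ge1/8$. By (4.4), a negative coordinate therefore requires $u\in S_0$ and $H(u,S)>1/2$.

In case (N), $H(S_0,S)\le\xi h$. So there are at most $2\xi h$ negative coordinates, each at least $-4w$. Thus

$$\|p\|_1\le t+16w\xi h\le t+\xi .$$

In case (Y), take $S=A\times\{0,1,2\}$. Then $|S|=k$, $Z\ge th\ge h/2$ and $H(S_0,U)\le\xi h$. By (4.4), $\sum_{u\in S_0}p(u)\le4\xi-wh$. Together with (4.6), this gives

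$$\|p\|_1\ge\mathbf 1^Tp-2\sum_{u\in S_0}p(u)\ge1-98\gamma C+\frac1{192C}-8\xi\ge1+\frac1{4000C}-8\xi .$$

**Part 3. Normalization.** Border $G$ by $g$, and set every diagonal entry to 1. Call the resulting $n\times n$ matrix $G'$. The diagonal of $G$ has changed by $O(\xi)$, and $\|w\Gamma\mathbf 1\|_2=O(\sqrt\xi)$ because $|V|\le\xi h^2$. Hence $G'$ is within $O(\sqrt\xi)$ in spectral norm of

$$\begin{pmatrix}\Gamma&0\\0&1\end{pmatrix}+\sigma\binom ft\binom ft^T .$$

Its eigenvalues are thus at least $1/3$ for small $\xi$. Approximate a Cholesky factor of $G'$, and round its columns to rational unit vectors by stereographic projection. In polynomial time this produces a normalized $\Phi$ with $\|\Phi^T\Phi-G'\|_{\max}\le\xi/n$. The eigenvalues of $\Phi^T\Phi$ are at least $1/4$.

Since $\|G_{SS}^{-1}\|_{1,1}\le2$, all coefficient vectors with $*\notin S$ and $|S|\le K$ change by $O(\xi)$ in $\ell_1$. It remains to consider supports $S\cup\{*\}$ of size at most $K$, with $j\in\mathcal I\setminus S$. The coefficient of $\phi_*$ in the projection of $\phi_j$ is

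$$\frac{\langle\phi_j-\Phi_S\Phi_S^+\phi_j,\phi_*\rangle}{\|(I-P_S)\phi_*\|_2^2}=O(\xi),$$

because $\|g\|_\infty=O(\xi)$ and the denominator is at least $1/4$. The other coefficients change by this multiple of $-\Phi_S^+\phi_*$. So $M(S\cup\{*\},j)\le M(S,j)+O(\xi)$.

For small $\xi$, we conclude that $M_K\le1-\gamma/2$ in case (N) and $M_k>1$ in case (Y). $\square$

### 4.3. The structure of matrices with a margin

Incoherent matrices have a margin, and so do the matrices in Remark 4.1, whose inverse Gram matrices are diagonally dominant. Every normalized matrix with a margin combines these two features.

**Theorem 4.6.** *Let $\Phi$ be normalized and $0<t<1$.*

(i) *If $K\ge2$ and $M_K(\Phi)\le t$, there is a nonsingular normalized $\Psi\in\mathbb R^{n\times n}$ with $M_k(\Psi)\le t$ for every $k$ and*

$$\|\Phi^T\Phi-\Psi^T\Psi\|_{\max}\le\frac t{(1-t)(K-1)}. \tag{4.7}$$

(ii) *Conversely, let $\Psi$ be normalized with $M_k(\Psi)\le t$. If $\|\Phi^T\Phi-\Psi^T\Psi\|_{\max}<(1-t)^2/(2k-1)$, then $M_k(\Phi)<1$.*

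By (2.2), the matrix $(\Psi^T\Psi)^{-1}$ in (i) is strictly diagonally dominant. The proof needs a bound on coefficient vectors whose supports may be much larger than $K$.

**Lemma 4.1.** *Under the hypotheses of* (i), *let $x(j)=0$, $\alpha=\|x\|_1$ and $r=\phi_j-\Phi x$. If $\operatorname{sgn}(x(u))\langle r,\phi_u\rangle\ge\alpha/(K-1)$ for all $u\in\operatorname{supp}(x)$, then $\alpha\le t$.*

*Proof.* Changing signs of columns, assume that $x\ge0$ and $\alpha>0$. For $S\subseteq\operatorname{supp}(x)$ with $|S|\le K+1$, put

$$\kappa_S=Q_S\mathbf 1,\qquad c_S=\mathbf 1^T\kappa_S,\qquad g_S(u)=1-\mathbf 1^T\Phi_S^+\phi_u .$$

Lemma 2.1 gives $\kappa_S\ge0$. If $|S|\le K$, then $0\le g_S\le2$, and $g_S$ vanishes on $S$. For $u\notin S$ and $T=S\cup\{u\}$, (2.1) with $d\le1$ yields

$$\kappa_T(u)=\frac{g_S(u)}d\ge g_S(u),\qquad c_T=c_S+\frac{g_S(u)^2}d\le c_S+2\kappa_T(u).$$

Draw $u_1,\dots,u_{K+1}$ independently from $x/\alpha$. Let $S$ be the set of the first $K$ draws and $T$ the set of all draws. Let $Y=\kappa_T(u_{K+1})$ if $u_{K+1}\notin S$, and $Y=0$ otherwise. By exchangeability,

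$$(K+1)\mathbb EY\le\mathbb Ec_T\le\mathbb Ec_S+2\mathbb EY .$$

Hence $\mathbb Ec_S\ge(K-1)\mathbb Eg_S(u_{K+1})$. On the other hand, the hypothesis and $M(S,j)\le t$ give

$$\frac{\alpha\,c_S}{K-1}\le\langle r,\Phi_S\kappa_S\rangle\le t-\alpha+\sum_ux(u)g_S(u).$$

The last sum has expectation $\alpha\,\mathbb Eg_S(u_{K+1})$. Taking expectations gives $0\le t-\alpha$. $\square$

*Proof of Theorem 4.6.* (i) Let $G=\Phi^T\Phi$. For $\lambda>0$, let $X_\lambda$ maximize the determinant among positive semidefinite $X$ with unit diagonal and $\|X-G\|_{\max}\le\lambda$. Some convex combination of $G$ and $I$ is feasible and positive definite. So $X_\lambda$ is positive definite, and it is unique by strict concavity of $\log\det$. The feasible sets are compact and vary continuously with $\lambda$, so $X_\lambda$ is continuous. By Hadamard's inequality, $X_\lambda=I$ for $\lambda\ge1$.

Fix $j$. Write $\Theta=X_\lambda^{-1}$ and $E=G-X_\lambda$. Put $x(j)=0$ and $x(u)=-\Theta(j,u)/\Theta(j,j)$ for $u\ne j$, and let $\alpha(\lambda)=\|x\|_1$. The derivative of $\log\det$ in the symmetric entry $(j,u)$ is $2\Theta(j,u)$. Optimality therefore forces $E(j,u)=\lambda\operatorname{sgn}(x(u))$ on $\operatorname{supp}(x)$. Also

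$$X_\lambda(j,u)=\sum_vx(v)X_\lambda(v,u)\qquad(u\ne j). \tag{4.8}$$

Consequently, for $u\in\operatorname{supp}(x)$,

$$\operatorname{sgn}(x(u))\langle\phi_j-\Phi x,\phi_u\rangle=\lambda-\operatorname{sgn}(x(u))\sum_vx(v)E(v,u)\ge\lambda(1-\alpha(\lambda)).$$

Put $\bar\alpha(\lambda)=\lambda(K-1)/(1+\lambda(K-1))$. By Lemma 4.1, $\alpha(\lambda)\le\bar\alpha(\lambda)$ implies $\alpha(\lambda)\le t$.

Let $\lambda_0$ be the right side of (4.7). On $(\lambda_0,\infty)$ we have $\bar\alpha>t$, so the closed set $\{\alpha\le t\}$ equals the open set $\{\alpha<\bar\alpha\}$. It contains all large $\lambda$, and hence the whole interval. By continuity, $\alpha(\lambda_0)\le t$.

Take $\Psi=X_{\lambda_0}^{1/2}$. By (4.8), the residual $\Psi(e_j-x)$ is orthogonal to every column of $\Psi$ other than the $j$th. Thus $\nu_k(\Psi)\le t$ for all $k$, and Theorem 4.1 applies.

(ii) Put $X=\Psi^T\Psi$, $E=\Phi^T\Phi-X$ and $\lambda=\|E\|_{\max}$. For $|S|\le k$, Lemma 2.1 gives $\|X_{SS}^{-1}\|_{1,1}\le1/(1-t)$, while $\|E_{SS}\|_{1,1}\le(k-1)\lambda<1-t$. So $\Phi_S^T\Phi_S$ is invertible. For $j\notin S$, the vector $p=\Phi_S^+\phi_j$ satisfies $p=X_{SS}^{-1}(X_{Sj}+E_{Sj}-E_{SS}p)$. Hence

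$$\|p\|_1\le t+\frac\lambda{1-t}\big(k+(k-1)\|p\|_1\big).$$

If $\|p\|_1\ge1$, division by $\|p\|_1$ gives $1\le t+(2k-1)\lambda/(1-t)<1$, a contradiction. $\square$

**Remark 4.2.** For fixed $t$, the bound (4.7) is asymptotically sharp as $K\to\infty$. Let all off-diagonal entries of $\Phi^T\Phi$ equal $\rho=t/((1-t)K+t)$, with $n>K$. Then $M_K=t$. For any $\Psi$ as in (i), Gershgorin's theorem and (2.2) bound the eigenvalues of $\Psi^T\Psi$ by $1/(1-t)$. Its average off-diagonal entry is thus at most $t/((1-t)(n-1))$. So the distance in (4.7) is at least $\rho-o(1)$ as $n\to\infty$.

### 4.4. $\ell_2$ and $\ell_\infty$ bounded noise

The certificate also covers the two noise models of [9]. The argument follows Cai and Wang [3].

**Theorem 4.7.** *In model* (1.1), *let $\Phi$ be normalized with $\nu_k<1$. Let $\beta$ be $k$-sparse with support $S$, and suppose that*

$$|\beta(u)|>\frac{2\eta}{(1-\nu_k)^2}\qquad(u\in S).$$

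*Then OMP returns exactly $S$ in each of the following cases:*

(i) *$\|\epsilon\|_2\le\eta$, with stopping rule $\|r\|_2\le\eta$;*

(ii) *$\|\Phi^T\epsilon\|_\infty\le\eta/2$, with stopping rule $\|\Phi^Tr\|_\infty\le\eta$.*

*Proof.* Suppose that $\Lambda\subseteq S$. Write $r=z+\epsilon'$, where $z=(I-P_\Lambda)\Phi\beta$ and $\epsilon'=(I-P_\Lambda)\epsilon$. In both cases $\|\Phi^T\epsilon'\|_\infty\le\eta$. In case (ii), this follows from $M_k<1$ and

$$\langle\phi_u,\epsilon'\rangle=\langle\phi_u,\epsilon\rangle-\langle\Phi_\Lambda^+\phi_u,\Phi_\Lambda^T\epsilon\rangle .$$

If $\Lambda\ne S$, then $z=\Phi_Sx$, where $x$ agrees with $\beta$ on $S\setminus\Lambda$. By Lemma 2.1 and Theorem 4.1,

$$a:=\|\Phi_S^Tz\|_\infty\ge(1-\nu_k)\|x\|_\infty>\frac{2\eta}{1-\nu_k}.$$

Now (3.1) gives

$$\|\Phi_S^Tr\|_\infty\ge a-\eta>\nu_ka+\eta\ge\|\Phi_{S^c}^Tr\|_\infty .$$

In particular, $\|r\|_2\ge\|\Phi^Tr\|_\infty>\eta$. So OMP continues and selects an index of $S\setminus\Lambda$. Once $\Lambda=S$, we have $r=\epsilon'$, and it stops. $\square$

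**Remark 4.3.** The magnitude bound in [9, Theorem 4.4] for $\ell_\infty$ bounded noise contains a factor $\sqrt k$, and that theorem guarantees only a superset of $S$. For a fixed margin, case (ii) needs no such factor and, with its larger stopping threshold, returns $S$ itself.
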